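# Lower Bounds for Multi-block Replica Placement: Pure Dynamic Programs and Trees of Height Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Mills, Chandrasekaran and Mittal place replicas of $m$ blocks on a tree of failure domains so as to minimize a failure aggregate lexicographically. Their dynamic program has a factor $m^{O(\delta^2)}$ in its running time, where the *skew* $\delta$ is the largest difference between two replication factors. They ask how far the exponent can be lowered, and what the complexity of the problem is.

We answer the first question for *pure* dynamic programs. Like theirs, these only add vectors and take minima, and they stay correct when nodes of the tree are stretched into paths. For sufficiently large $\delta$ and $m/\delta$, they need $(m/\delta)^{\Omega(\delta)}$ operations in the worst case. The exponent is optimal up to a constant factor.

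Unrestricted algorithms can solve the problem in polynomial time as a network flow. We prove a converse. Already on trees of height two with unit capacities, the problem is logspace-equivalent to lexicographic bottleneck assignment. When capacities and the number of blocks of each size are written in binary, its decision version is P-complete, even at height two with at most four servers per rack.

## 1. Introduction

A rack, a switch or a power feed can take many servers down at once. Storage systems therefore arrange their failure domains in a tree and spread the replicas of each block across it. Mills, Chandrasekaran and Mittal [1] turned this practice into an optimization problem. For every block and every domain, count the replicas lost when the domain fails. Then make the largest losses as rare as possible, next the second largest, and so on.

For one block with $\rho$ replicas on a tree with $n$ nodes, they give an $O(n+\rho\log\rho)$ algorithm. For $m$ blocks sharing servers of limited capacity, they give a dynamic program whose running time is polynomial when the skew $\delta$ is fixed, with an exponent quadratic in $\delta$. They ask whether the exponent can be made $o(\delta^2)$, whether the problem is fixed-parameter tractable, and whether it is NP-hard.

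The known hardness results use overlapping failure domains, in bipartite graphs [1] or in multitrees with three roots [2]. We know of no earlier lower bound for trees. On trees, a routine formulation makes the problem a decreasingly minimal flow, which Frank and Murota [3] compute in polynomial time. NP-hardness is thus not to be expected, but something much simpler than flows might be. Every block may use every server, and blocks differ only in size, so the input has no visible place to hold a network. We show that it can hold one nevertheless.

The standard model of pure dynamic programming is the $(\min,+)$ circuit, studied by Jerrum and Snir [4] and surveyed by Jukna [5]. Korhonen [6] and Kluk and Nederlof [7] prove parameterized lower bounds in this model for NP-hard graph problems. From this literature we borrow the splitting of a solution at a balanced gate [5, 8], the use of expanders [5], and the use of binomial anti-concentration [9]. The difficulties here are to embed an expander in a tree while the skew stays independent of $m$, and to handle an objective that is vector-valued and not multilinear. Our reductions for height two are in the spirit of the universality theorem of De Loera and Onn for three-way tables [10], though the constructions are different.

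**Our Contributions:** We prove three results.

1. For sufficiently large $\delta$ and $m/\delta$, pure dynamic programs need size $(m/\delta)^{\Omega(\delta)}$ (Theorem 1). The recurrence of [1] can be evaluated with exponent $3\delta+O(1)$. Within this model the right exponent is therefore $\Theta(\delta)$, and fixed-parameter tractability is impossible.
2. Multi-block placement is logspace-equivalent to lexicographic bottleneck assignment, and trees of height two with unit capacities are as hard as any (Theorem 2).
3. With block counts and capacities in binary, the decision problem is P-complete at height two with at most four servers per rack (Theorem 3). A variant of the construction reduces bipartite perfect matching to the problem in near-linear time.

Height two is the least possible in these statements, since at height one all feasible solutions have the same value.

**Roadmap:** Section 2 defines the problems and the model of computation. Section 3 treats dynamic programs, and Section 4 treats trees of height two. Section 5 lists open questions. A probabilistic estimate is proved in Appendix A.

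## 2. Modeling

An instance consists of a rooted tree $T$ with $n$ nodes, a positive capacity for each leaf (*server*), and block sizes $\rho_1,\dots,\rho_m$. A *feasible multi-placement* $\mathcal P=(P_1,\dots,P_m)$ consists of sets of servers with $|P_i|=\rho_i$, such that no server lies in more sets than its capacity. The *failure number* $f(u,P_i)$ is the number of members of $P_i$ in the subtree of $u$.

Following [1], we put $\rho=\max_i\rho_i$ and $\delta=\max(1,\rho-\min_i\rho_i)$. The *signature* lists the number of blocks of each size.

Our vectors are finitely supported integer sequences indexed by *levels* $1,2,\dots$. Two vectors are compared at the highest level where they differ. Let $\mathbf e_k$ be the unit vector of level $k$, and let $\varphi(x)=\mathbf e_1+\dots+\mathbf e_x$, with $\varphi(0)=\mathbf 0$.

**Definition 1 (cost).** The cost of $\mathcal P$ is $\sum_{u}\sum_{i}\varphi(f(u,P_i))$.

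Level $k$ of the cost counts the pairs $(u,i)$ with failure number at least $k$. The failure aggregate of [1] counts those with failure number exactly $k$. Passing to partial sums respects addition and the lexicographic order, so the two objectives are interchangeable.

**Problem 1 (Optimal Multi-block Placement [1]).** Find a feasible multi-placement of minimum cost.

**Problem 2 (Threshold Placement).** Given also a vector $\boldsymbol\tau$, decide whether some feasible multi-placement has cost at most $\boldsymbol\tau$.

Normally the block sizes are listed one by one. In the *signature encoding*, the signature and the capacities are written in binary.

**Proposition 1.** *Problem 2 is in P, even under the signature encoding.*

*Proof.* We may assume $\rho\le n$. Take a copy of $T$ for each block $i$, with supply $\rho_i$ at its root. Replace each tree arc by $\rho$ parallel unit arcs of costs $\mathbf e_1,\dots,\mathbf e_\rho$. Join every copy of a server to one node for that server by a free unit arc. Join that node to a common sink by a free arc with the server's capacity.

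A cheapest integral flow uses parallel arcs in order of cost. It therefore describes an optimal multi-placement and has the same cost, apart from the fixed contribution of the root. Replacing $\mathbf e_k$ by $(nm+1)^k$ gives equivalent scalar costs of polynomial length.

Under the signature encoding, merge the copies belonging to blocks of equal size, adding up supplies and capacities. Every flow of the original network merges to a flow of the same cost. Conversely, a merged flow can be divided evenly among the copies. Since minimum-cost flows are integral, the two optima agree. ∎

We now define dynamic programs. For positive integer weights $w=(w_u)$, let $T^w$ be the tree obtained by stretching each node $u$ into a path of $w_u$ nodes. The feasible multi-placements do not change, and the cost becomes $\sum_u w_u\sum_i\varphi(f(u,P_i))$.

**Definition 2 (pure dynamic program).** A *pure dynamic program* for an instance is a circuit in which every gate takes the sum or the minimum of two vectors. Each input has the form $w_u\mathbf a+\mathbf b$, where $\mathbf a,\mathbf b$ are fixed vectors and $\mathbf a$ has no negative entry. The program is *correct for $w$* if it outputs the minimum cost in $T^w$. Its *size* is the number of gates, inputs included.

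The circuit may depend arbitrarily on $T$, the capacities and the block sizes. The algorithm of [1] fits this definition. It handles each inserted node by its "up case", which adds the contribution of the current signature once more, and nothing else in it depends on $w$. Collecting these repeated additions into single inputs gives a circuit that is correct for all $w$.

**Proposition 2.** *Every feasible instance with $m\ge\delta$ has a pure dynamic program of size $O(n\rho^3(2em/\delta)^{3\delta})$ that is correct for all $w$.*

*Proof.* Order the children of every node. By [1, Theorems 4 and 5], some optimal multi-placement has skew at most $\delta$ on every subtree, and on every union of the first few child subtrees of a node. The recurrence of [1] accordingly keeps one entry for each signature of skew at most $\delta$. There are at most $s=(\rho+1)\binom{m+\delta}{\delta}$ such signatures. The recurrence spends $O(1)$ gates on each tree arc and each compatible triple of signatures, so $O(ns^3)$ gates suffice. ∎

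The quadratic exponent in [1] comes from listing all matrices that witness compatibility. The compatible triples can instead be generated by adding one block at a time, in time $s^3\,\mathrm{poly}(m,\rho)$.

Our constructions use two elementary tools. Fix $K\ge0$, and let $\psi(x)=\sum_{K<k\le x}\mathbf e_k$ be the part of $\varphi(x)$ above level $K$. A *label* is a vector that vanishes on levels $1,\dots,K$. For a label $\mathbf p$ and an integer $w\ge1$, let $J_w(\mathbf p)$ be the set of integers $x\ge0$ that minimize $w\psi(x)-x\mathbf p$. The increment of this function from $x-1$ to $x$ is $-\mathbf p$ for $x\le K$, and $w\mathbf e_x-\mathbf p$ for $x>K$. Hence

$$
J_w(\mathbf p)=\begin{cases}
\{0\}&\text{if }\mathbf p<\mathbf 0,\\
\{0,\dots,K\}&\text{if }\mathbf p=\mathbf 0,\\
\{k-1,k\}&\text{if }\mathbf p=w\mathbf e_k,\\
\{K+|\{k>K: w\mathbf e_k<\mathbf p\}|\}&\text{otherwise.}
\end{cases}\tag{1}
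$$

In the first case the function is strictly increasing. The first tool is the usual argument by potentials, here vector-valued as in [3].

**Lemma 1.** *Give each row $i$ a label $\boldsymbol\lambda_i$, and each column $u$ a label $\boldsymbol\pi_u$ and a weight $w_u$. Every nonnegative integer matrix $x$ with row sums $\rho_i$ and column sums $C_u$ satisfies*

$$
\sum_{i,u}w_u\psi(x_{iu})=\sum_{i,u}\big[w_u\psi(x_{iu})-x_{iu}(\boldsymbol\lambda_i-\boldsymbol\pi_u)\big]+\sum_i\rho_i\boldsymbol\lambda_i-\sum_uC_u\boldsymbol\pi_u .
$$

*If some matrix in a family with these sums minimizes every bracket over the family, then the matrices that do so are exactly the minimizers of the left side.*

*Proof.* The terms containing labels cancel, and the last two sums do not depend on $x$. ∎

**Lemma 2.** *Given $k$ bins and integers $x_1,\dots,x_r\in[0,k]$, one can choose $x_j$ distinct bins for each $j$ so that the numbers of times the bins are chosen differ by at most one.*

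*Proof.* Go around the bins cyclically, giving the next $x_j$ bins to $j$. ∎

## 3. Bounding Dynamic Programs for Multi-block Replica Placement

In this section we show that Proposition 2 is tight up to the constant in the exponent.

**Theorem 1.** *There are constants $c,C>0$ with the following property. For all $\delta\ge C$ and $m\ge C\delta$, there is a feasible instance with at most $m$ blocks, skew at most $\delta$ and $O(m)$ nodes, for which every pure dynamic program that is correct for all weights up to $5m^2$ has size at least $(m/\delta)^{c\delta}$.*

All the stretched trees involved have $N=O(m^3)$ nodes. Letting $m$ grow with $\delta$ fixed therefore rules out size $F(\delta)(N+m)^{o(\delta)}$ for every function $F$.

The plan is to make classes of blocks act as the vertices of an expander, and subtrees as its edges. Each subtree adds at most two to the skew, however many blocks there are.

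### 3.1. Constructing the Instance

There is a constant $\eta>0$ such that, for every sufficiently large even $d$, some simple cubic graph $G$ on $\{1,\dots,d\}$ has at least $\eta\min(|W|,d-|W|)$ edges leaving each vertex set $W$ [11]. Let $E$ be its edge set. Direct each edge from its smaller to its larger end. Add a vertex $0$ and arcs $(0,j)$ for $1\le j\le d$, making $5d/2$ arcs in all.

Fix $M\ge1$ and put

$$\mu=3M,\qquad K=\mu-1,\qquad m=(d+1)\mu .$$

For $h\ge1$, let $R_h$ be $M$ times the in-degree of $h$ in $G$, and let $R_0=-M|E|$. A *flow* assigns $t_a\in\{0,\dots,\mu\}$ to each arc $a$ so that the net inflow at each vertex $h$ is $R_h$. One flow has $t_{(0,j)}=R_j$ and vanishes on $E$.

For each arc $a=(i,j)$, the root has a child $u_a$. This node has a *spare* server of capacity $q_a=(d-j)\mu$, omitted if $q_a=0$. The rest of its subtree depends on the type of $a$.

- If $a\in E$, then $u_a$ has $K$ servers of capacity $m$, and a path $y_{a,0},\dots,y_{a,\mu}$ hangs from $u_a$. Each $y_{a,s}$ with $s<\mu$ has one server of capacity $1$. The node $y_{a,\mu}$ has one server of capacity $(d-i)\mu$.
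- If $a=(0,j)$, then $u_a$ has a set $X_j$ of $\mu$ children, called *racks*. Each rack has two servers, of capacities $m-1$ and $1$.

There are $d+1$ *classes* $0,\dots,d$, each of $\mu$ blocks. For a class $h$ and an arc $a=(i,j)$, define

$$
b(h,a)=\begin{cases}K&\text{if }h<i,\\K+1&\text{if }i\le h\le j,\\K+2&\text{if }h>j.\end{cases}
$$

The block sizes in class $h$ differ by at most one and add up to $R_h+\mu\sum_ab(h,a)$.

For both types of arc, the capacity below $u_a$ is $m(K+1)-i\mu+q_a=\mu\sum_hb(h,a)$. Since $\sum_hR_h=0$, every feasible multi-placement fills every server. The tree has $O(d\mu)=O(m)$ nodes.

We fix the weight of $u_{(i,j)}$ to be $j-i$, and the weights of the root and the servers to be $1$. The remaining weights form a vector $z$ of variables. It is indexed by the racks $x\in X=\bigcup_jX_j$ and by the pairs $(a,s)$.

### 3.2. The Flow Property for Optimal Multi-placements

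Let $t$ be a flow, and let $Y\subseteq X$ satisfy $|Y\cap X_j|=t_{(0,j)}$ for all $j$. Define a vector $v=v(t,Y)$, indexed like $z$, by

$$v_x=[x\in Y],\qquad v_{a,s}=\max(t_a-s,0).$$

Let $\mathcal V$ be the set of these vectors. Each of them determines its $t$ and $Y$, and always $|Y|=-R_0=|X|/2$.

**Lemma 3.** *The instance is feasible and has skew at most $5d$. There is a fixed vector $\boldsymbol\kappa$ such that, on levels $2$ and above, the minimum cost is*

$$\mathrm{opt}(z)=\boldsymbol\kappa+\Big(\min_{v\in\mathcal V}\langle v,z\rangle\Big)\mathbf e_2 .$$

*Proof.* Call a feasible multi-placement *regular* if, for every arc $a=(i,j)$, each block of class $h$ has $b(h,a)$ replicas below $u_a$, except that blocks of class $i$ may have one fewer and blocks of class $j$ one more. The subtree of $u_a$ is full, so the two kinds of exception occur equally often, say $t_a$ times. The total sizes of the classes then say that $t$ is a flow.

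*Every $v(t,Y)$ is realized.* For each arc $a=(i,j)$, we must choose $\mu-t_a$ blocks of class $i$ and $t_a$ blocks of class $j$ to take the larger of their two permitted values. By Lemma 2, we can do so with the resulting sizes in each class differing by at most one. Their sum is correct, so after renaming blocks they are the prescribed sizes. Below $u_a$ there are now $q_a+t_a$ *heavy* blocks, with $K+2$ replicas each.

For $a\in E$, put every block on the $K$ servers of capacity $m$. Put $q_a$ heavy blocks on the spare server, and the other heavy blocks on the servers of $y_{a,0},\dots,y_{a,t_a-1}$. Every block now needs at most one more replica, so the remaining servers can be filled arbitrarily. Exactly $\max(t_a-s,0)$ blocks have two replicas below $y_{a,s}$.

For $a=(0,j)$, put $q_a$ heavy blocks on the spare server. Match the racks of $Y\cap X_j$ with the other $t_a$ heavy blocks, and also with the $t_a$ blocks that have $K$ replicas. On such a rack, its heavy block takes both servers, its other matched block takes none, and all remaining blocks take the large server. On a rack outside $Y$, every block takes one server. The racks holding two replicas of a block are exactly those of $Y\cap X_j$.

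In particular the instance is feasible. Each block has between $K$ and $K+2$ replicas in each of $5d/2$ subtrees, so the skew is at most $5d$.

*Optimal multi-placements are regular.* Apply Lemma 1 to the matrix of failure numbers of the nodes $u_a$. Give the blocks of class $h$ the label $h(\mathbf e_{K+2}-\mathbf e_{K+1})$, and give $u_{(i,j)}$ the label $i\mathbf e_{K+2}-j\mathbf e_{K+1}$. The difference is

$$(h-i)\mathbf e_{K+2}+(j-h)\mathbf e_{K+1}.$$

For $h\ge i$, formula (1) with $w=j-i$ gives exactly the values that regularity permits. For $h<i$, the bracket is strictly increasing. In that case $a\in E$, and the $K$ full servers of capacity $m$ force at least $K$ replicas of every block. So the regular multi-placements are exactly those that minimize the contribution of the nodes $u_a$ above level $K$.

In a regular multi-placement, all nodes strictly below the $u_a$ have failure numbers at most $2\le K$, and so contribute nothing above level $K$. Hence every regular multi-placement beats every other one.

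*Comparing regular multi-placements.* They all have the same cost above level $2$, independently of $z$. On level $2$, the nodes of fixed weight contribute a constant.

Let $a\in E$. Apart from the $K$ servers of capacity $m$, the capacity below $u_a$ but outside the subtree of $y_{a,s}$ is $q_a+s$. So at least $t_a-s$ heavy blocks have two replicas below $y_{a,s}$.

Let $a=(0,j)$. At least $t_a$ heavy blocks avoid the spare server. Each of them has $\mu+1$ replicas on $\mu$ racks, so it uses both servers of some rack. These racks are distinct, because one server of each rack has capacity $1$.

Thus the variable part of level $2$ is at least $\langle v,z\rangle$ for some $v\in\mathcal V$. We showed above that each such value is attained. ∎

### 3.3. The Splitting Property for Pure Dynamic Programs

Two solutions that pass through the same gate can exchange the parts computed below it. We show that this forces all such solutions to satisfy one equation for each vertex of $G$.

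**Lemma 4.** *Suppose a pure dynamic program is correct for all weights up to $5m^2$. Then $\mathcal V$ can be partitioned into parts, at most one per gate, as follows. Each part has a set $S\subseteq X$ with $1/6\le|S|/|X|\le5/6$, functions $\alpha_a$ for $a\in E$, and integers $r_h$, such that every $v(t,Y)$ in the part satisfies*

$$
|Y\cap X_h\cap S|+\sum_{a\in E\text{ into }h}\alpha_a(t_a)-\sum_{a\in E\text{ out of }h}\alpha_a(t_a)=r_h\qquad(1\le h\le d).\tag{2}
$$

*Proof.* Discard level $1$, which commutes with sums and minima. Each gate *produces* a finite set of affine maps of $z$. An input produces itself, a minimum gate produces the union of its two sets, and a sum gate produces all pairwise sums. The value of a gate is the minimum of its maps. Let $\mathcal F$ be the set produced at the output.

The *slope* of a map is the coefficient vector of its level-2 entry. Slopes of produced maps are nonnegative integer vectors. For $1\le h\le d$, define the linear form

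$$D_h(g)=\sum_{x\in X_h}g_x+\sum_{a\in E\text{ into }h}g_{a,0}-\sum_{a\in E\text{ out of }h}g_{a,0}.$$

It equals $R_h$ on $\mathcal V$. Write $\sum_hhD_h(g)=\langle g,\omega\rangle$. Then $\omega_x=h$ for $x\in X_h$, and $\omega_{a,0}=j-i$ for $a=(i,j)$, and all other entries of $\omega$ are zero. The value $\langle v,\omega\rangle$ is the same for all $v\in\mathcal V$.

*Step 1: for each $v\in\mathcal V$, the map $A_v(z)=\boldsymbol\kappa+\langle v,z\rangle\mathbf e_2$ lies in $\mathcal F$.*

Let $v=v(t,Y)$. Define $z^\circ_{a,0}=1-2t_a$, and $z^\circ_{a,s}=2$ for $s\ge1$. Let $z^\circ_x$ be $-1$ on $Y$ and $1$ on $X\setminus Y$. Put $z^*=\mu(2\mu\omega+z^\circ)$, whose entries lie in $[2,5m^2-1]$. For $v'=v(t',Y')\ne v$,

$$\langle v'-v,z^*\rangle=\mu\Big(\sum_{a\in E}(t'_a-t_a)^2+|Y'\triangle Y|\Big)\ge\mu .$$

The entries of $v'-v$ have absolute value at most $\mu$. So $\mathrm{opt}=A_v$ at $z^*$, and also at each neighbor of $z^*$ obtained by changing one entry by $\pm1$.

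Choose $A\in\mathcal F$ attaining the minimum at $z^*$. The affine map $A-A_v$ is zero at $z^*$ and at least $\mathbf 0$ at both neighbors in every direction. It is therefore identically zero.

*Step 2: let $v=v(t,Y)$ and $v'=v(t',Y')$. If $B,B'\in\mathcal F$ and $B+B'=A_v+A_{v'}$, then the slope $g$ of $B$ satisfies*

- (i) $D_h(g)=R_h$ for all $h$,
- (ii) $g_x\le1$ for all $x\in X$,
- (iii) $g_{a,0}=t_a$ for every $a\in E$ with $t_a=t'_a$.

Let $g'$ be the slope of $B'$. At each permitted $z$, the vectors $B-\mathrm{opt}$ and $B'-\mathrm{opt}$ are at least $\mathbf 0$, and their sum is a multiple of $\mathbf e_2$. So each is a multiple of $\mathbf e_2$. Consequently, for some constant $\gamma$, both $\gamma+\langle g,z\rangle$ and $-\gamma+\langle g',z\rangle$ are at least $\min_{u\in\mathcal V}\langle u,z\rangle$. Taking $z=\mathbf 1$ gives $\gamma\le\|g'\|_1$, whence

$$\gamma+\|g\|_1\le\|v\|_1+\|v'\|_1\le4d\mu^2 .$$

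Now let $\zeta$ be an integer vector with entries in $[0,d+1]$. The point $z=\mathbf 1+5d\mu^2\zeta$ is permitted. Substituting it and dividing by $5d\mu^2$ gives $\langle g,\zeta\rangle>\min_{u\in\mathcal V}\langle u,\zeta\rangle-1$. By integrality,

$$\langle g,\zeta\rangle\ge\min_{u\in\mathcal V}\langle u,\zeta\rangle,\tag{3}$$

and the same holds for $g'$.

For $\zeta=\omega$ both inequalities are equalities, since $g+g'=v+v'$. Applying (3) to $\omega+\zeta$ then extends it to every $\zeta$ with entries in $\{0,\pm1\}$ that is negative only where $\omega$ is positive. The forms $\pm D_h(g)$ give (i), and the form $-g_x$ gives (ii).

For (iii), put $s=t_a=t'_a$. On $\mathcal V$ we have $u_{a,s}-u_{a,0}\ge-s$, so $g_{a,0}\le s+g_{a,s}$, and likewise for $g'$. But $g_{a,s}+g'_{a,s}=0$ and $g_{a,0}+g'_{a,0}=2s$. Hence $g_{a,0}=s$.

*Step 3: choosing a gate.*

The *mass* of a slope is the sum of its entries on $X$. Fix a derivation of $A_v$ and walk down it from the output. At a minimum gate follow the map used, and at a sum gate follow a summand of larger mass. The mass starts at $|X|/2$ and falls by at most half in each step. It ends at $0$ or $1$, because an input involves at most one variable and $v_x\le1$.

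Assign $v$ to the first gate where the mass is at most $|X|/3$. There $A_v$ splits as a map produced by the gate plus a remainder, the sum of the summands passed on the way. Call their slopes $v^\downarrow$ and $v^\uparrow$. Both are nonnegative and have mass at least $|X|/6$. Adding any map produced by this gate to the remainder gives a member of $\mathcal F$.

If $v$ and $v'$ are assigned to the same gate, Step 2 therefore applies with $g=v^\downarrow+v'^\uparrow$. Let $S$ be the set of racks on which some $v^\downarrow$ of this gate is positive. By (ii), every $v^\uparrow$ of this gate vanishes on $S$. So $S$ has the stated size, and $v^\downarrow$ restricted to $X$ is the indicator of $Y\cap S$.

Since $g-v'=v^\downarrow-v'^\downarrow$, property (iii) shows that $v^\downarrow_{a,0}$ is a function $\alpha_a(t_a)$. Property (i) shows that $D_h(v^\downarrow)$ is a constant $r_h$. This is (2). ∎

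### 3.4. An $(m/\delta)^{\Omega(\delta)}$ Lower Bound

It remains to show that every part is small. We draw a random member of $\mathcal V$ as follows.

Each edge of $G$ gets $M$ independent fair coins. Independently for each vertex $h$, choose a uniformly random bijection between $X_h$ and the $3M$ coins of the edges at $h$. A coin of $a=(i,j)$ thus owns one rack of $X_i$ and one of $X_j$. It puts the former into $Y$ on heads, and the latter on tails.

Let $t_a$ be the number of heads on $a$, and let $t_{(0,h)}=|Y\cap X_h|$. Then

$$t_{(0,h)}=\sum_{a\in E\text{ out of }h}t_a+\sum_{a\in E\text{ into }h}(M-t_a),$$

so $t$ is a flow.

**Lemma 5.** *Let $d$ and $M$ exceed an absolute constant. For any $S$, $\alpha_a$ and $r_h$ as in Lemma 4, the random pair $(t,Y)$ satisfies (2) with probability at most $M^{-\eta d/360}$.*

The proof is in Appendix A.

*Proof of Theorem 1.* By Lemmas 4 and 5, the program has at least $M^{\eta d/360}$ gates. For the $\delta$ and $m$ of the theorem, let $d$ be the largest even integer at most $\delta/5$, and let $M=\lfloor m/\delta\rfloor$. If $C$ is large, then $3M(d+1)\le m$ and Lemma 5 applies. The skew is at most $5d\le\delta$, and $M^{\eta d/360}\ge(m/\delta)^{c\delta}$ for an absolute constant $c>0$. ∎

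## 4. Hardness of Multi-block Replica Placement in Trees of Height Two

We now turn to unrestricted algorithms. Our trees consist of a root, its children (*racks*), and their servers. The total capacity equals $\sum_i\rho_i$, and the capacities within each rack differ by at most one.

The *table* of a feasible multi-placement is the matrix $x_{iu}=f(u,P_i)$, where $u$ ranges over racks. Its row sums are the block sizes, and its column sums are the rack capacities $C_u$. The cost is

$$\boldsymbol\kappa+\sum_{i,u}\varphi(x_{iu}),\qquad\text{where now }\boldsymbol\kappa=\sum_i\big(\varphi(\rho_i)+\rho_i\mathbf e_1\big).$$

Conversely, by Lemma 2, a nonnegative integer matrix with these sums is the table of a feasible multi-placement provided no entry exceeds the number of servers in its rack.

Given labels, call a matrix with these sums *tight* if $x_{iu}\in J_1(\boldsymbol\lambda_i-\boldsymbol\pi_u)$ in every cell. By (1), a cell has a choice of values only when its label difference is zero or a unit vector. We choose the labels so that these cells draw a prescribed graph.

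We also use the standard *arc splitting* of a network with prescribed net inflows. Each arc becomes a source, with supply equal to its capacity, joined to its two ends. Each node becomes a sink, with demand equal to its net inflow plus the capacity leaving it. Flows then correspond to solutions of this transportation problem: an arc ships its flow to its head and its unused capacity to its tail.

### 4.1. Equivalence with Lexicographic Bottleneck Assignment

In *lexicographic bottleneck assignment* [12], we are given a bipartite graph that has a perfect matching, with a value on each edge. We seek a perfect matching whose values, sorted in decreasing order, are lexicographically least.

**Theorem 2.** *Problem 1 on feasible instances and lexicographic bottleneck assignment reduce to each other in logarithmic space. The reduction to Problem 1 produces trees of height two in which every server has capacity one.*

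*Proof.* Given an instance of Problem 1, truncate the capacities at $m$. Form the unmerged network of Proposition 1, and divide all arcs into unit arcs. Apply arc splitting, and replace each sink by as many copies as its demand. The edges from an arc of cost $\mathbf e_k$ to the copies of its head get value $k$, and all other edges get value $0$. An optimal assignment gives a cheapest flow, and hence an optimal multi-placement.

For the converse, replace the edge values by their ranks $\gamma(a)\in\{1,\dots,K\}$. The goal is then to minimize $\sum\mathbf e_{\gamma(a)}$ over the matched edges. Assign distinct unit vectors above level $K$ to the vertices: $\mathbf l_i$ to each left vertex $i$, and $\mathbf r_j$ to each right vertex $j$. Create

- a rack $i$ with label $-\mathbf l_i$ for each left vertex,
- a block $j$ with label $\mathbf r_j$ for each right vertex, and
- a block $a$ and a rack $a$, both with label $\mathbf r_j-\mathbf l_i$, for each edge $a=ij$.

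For $a=ij$ and $a'=i'j'$, the label differences are as follows.

| | rack $i'$ | rack $a'$ |
|---|---|---|
| block $a$ | $\mathbf r_j-\mathbf l_i+\mathbf l_{i'}$ | $\mathbf r_j-\mathbf l_i-\mathbf r_{j'}+\mathbf l_{i'}$ |
| block $j$ | $\mathbf r_j+\mathbf l_{i'}$ | $\mathbf r_j-\mathbf r_{j'}+\mathbf l_{i'}$ |

So the difference is a unit vector exactly in the cells $(a,i)$ and $(j,a)$ with $a=ij$. It is zero exactly in the cells $(a,a)$.

Let the *base matrix* have entry $\gamma(a)$ in cell $(a,a)$, and the least value permitted by (1) in every other cell. Take its row and column sums as block sizes and rack capacities. Then add $\deg(j)-1$ to block $j$ and $\deg(i)-1$ to rack $i$. Both totals rise by the same amount. Give each rack $u$ exactly $C_u$ unit servers, so that every matrix with these sums is a table. All numbers are polynomially bounded and computable in logarithmic space.

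In a tight matrix, cell $(a,i)$ exceeds its base value by some $s_a\in\{0,1\}$. Row $a$ forces cell $(a,a)$ to equal $\gamma(a)-s_a$. Column $a$ then forces cell $(j,a)$ to exceed its base value by $s_a$. The remaining sums say that every vertex has exactly one edge with $s_a=0$. Thus tight matrices correspond bijectively to perfect matchings.

A tight matrix exists, so by Lemma 1 every optimal table is tight, and all tight tables have equal cost above level $K$. The cells $(a,i)$ and $(j,a)$ are always at least $K$, so they contribute a constant on the lower levels. Cell $(a,a)$ contributes $\varphi(\gamma(a)-1)$, plus $\mathbf e_{\gamma(a)}$ if $a$ is matched. Hence optimal tables correspond to optimal assignments. ∎

The class CC consists of the problems reducible to evaluating comparator circuits. It is conjectured not to be contained in NC [13].

**Corollary 1.** *Problem 1 is CC-hard on trees of height two with unit capacities.*

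*Proof.* Computing the greedy maximal matching of a bipartite graph, with edges taken in lexicographic order, is CC-hard [13]. Pad the graph to a balanced complete bipartite graph, giving the new edges value $0$. Replace each original edge by a path of three edges. The outer edges get value $0$, and the middle edges get positive values that decrease along the order.

A middle edge is matched exactly when its original edge is unused. Every matching of the complete graph extends to a perfect one. So the optimal assignment uses each original edge whenever the earlier choices allow it, which is the greedy rule. Now apply Theorem 2. ∎

### 4.2. P-completeness with Four Servers per Rack

The last construction spends a level on each vertex. To use only four levels, we first draw the network in a three-dimensional grid.

**Theorem 3.** *Under the signature encoding, Problem 2 is P-complete under logspace reductions, even on trees of height two with at most four servers per rack.*

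*Proof.* Membership is Proposition 1. Deciding whether a network with binary capacities has a flow of a given value is P-complete [14, 15]. By arc splitting, so is feasibility of a transportation problem on a bipartite graph with edge set $E$, supplies $s_i$ and demands $d_j$.

After handling trivial cases, we may assume that supplies are positive, demands are nonnegative, their totals agree, and no vertex is isolated. Number the vertices on each side by integers in $[0,N)$, where $N\ge2$. We describe the reduction with a parameter $\ell\ge1$. The theorem uses $\ell=1$.

*The grid.* Let $B=\lceil N^{1/\ell}\rceil$, and let $\chi(i)\in\mathbb Z^\ell$ be twice the vector of base-$B$ digits of $i$. Let $\chi^*=(2B-2,\dots,2B-2)$. For each edge $ij$, draw a coordinatewise increasing lattice path in $\mathbb Z^{2\ell+1}$ through

$$(\chi(i),\mathbf 0,0),\quad(\chi(i),\chi(j),0),\quad(\chi(i),\chi(j),2),\quad(\chi^*,\chi(j),2).$$

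Its first point represents source $i$, and its last point represents sink $j$. Let $Q$ be the set of all points on these paths. Put an arc from $p$ to $q$ whenever $p,q\in Q$ and $q-p$ is a standard basis vector.

Distinct values of $\chi$ are at distance at least two. So arcs within the layer of last coordinate $0$ preserve $\chi(i)$, arcs within layer $2$ preserve $\chi(j)$, and there are no arcs within layer $1$. Hence source $i$ reaches sink $j$ exactly when $ij\in E$.

Let $r(p)$ be $-s_i$ at source $i$, $d_j$ at sink $j$, and $0$ elsewhere. Let $\nu(p)$ be the sum of $s_i$ over the edges $ij$ whose path contains $p$. The transportation problem is feasible exactly when the grid has a nonnegative integral flow with net inflow $r(p)$ and outflow at most $\nu(p)$ at every point $p$. For one direction, route an integral solution along the drawn paths. For the other, decompose the flow into paths.

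*The placement instance.* Put $K=0$ and $k=2\ell+2$, and define the injective linear map

$$\boldsymbol\pi(p)=\sum_{a=1}^{k-1}p_a(\mathbf e_k-\mathbf e_a).$$

For each $p\in Q$, create a rack with label $\boldsymbol\pi(p)$, and $\nu(p)$ blocks with label $\boldsymbol\lambda(p)=\boldsymbol\pi(p)+\mathbf e_k$. The difference $\boldsymbol\lambda(p)-\boldsymbol\pi(q)=\mathbf e_k-\boldsymbol\pi(q-p)$ is a unit vector exactly when $q=p$ or $(p,q)$ is an arc. These cells permit two values, and all others permit one.

No permitted value exceeds $k$, and the least one is

$$b(p,q)=|\{a\le k:\boldsymbol\pi(q)+\mathbf e_a<\boldsymbol\lambda(p)\}|.\tag{4}$$

Give the blocks at $p$ size $1+\sum_qb(p,q)$. Give rack $q$ the positive capacity

$$C_q=\nu(q)+r(q)+\sum_p\nu(p)b(p,q),$$

divided as evenly as possible among $\min(k,C_q)$ servers. The totals agree, and every tight matrix is a table.

In a tight matrix, each block at $p$ exceeds the values (4) in exactly one rack, which is $p$ or an out-neighbor of $p$. Rack $q$ is chosen $\nu(q)+r(q)$ times. Regard the number of blocks at $p$ that choose $q\ne p$ as the flow on $(p,q)$. These conditions then say that each point $p$ has outflow at most $\nu(p)$ and net inflow $r(p)$. So a tight matrix exists exactly when the transportation problem is feasible.

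By Lemma 1, every feasible multi-placement costs at least

$$\boldsymbol\tau=\boldsymbol\kappa+\sum_{p,q}\nu(p)\varphi(b(p,q))+\sum_p\nu(p)\boldsymbol\lambda(p)-\sum_q\big(\nu(q)+r(q)\big)\boldsymbol\pi(q),$$

with equality exactly when its table is tight. We output this threshold.

For $\ell=1$ we have $k=4$. The construction only compares vectors of small integers and adds and multiplies binary numbers, so it runs in logarithmic space. ∎

A larger $\ell$ shortens the paths and gives a reduction that nearly preserves size.

**Corollary 2.** *Deciding whether a bipartite graph with $N$ vertices and $|E|\ge N$ edges has a perfect matching reduces in time $|E|\log^{O(1)}N$ to Problem 2. The instance has height two, its blocks are listed one by one, and $n+m=O(|E|\log^2N)$.*

*Proof.* Use unit supplies and demands, and $\ell=\lceil\log_2N\rceil$. Each path has $O(\log N)$ points. Hence $|Q|\le m=\sum_p\nu(p)=O(|E|\log N)$ and $n=O(k|Q|)$.

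Sort the vectors $\boldsymbol\lambda(p)$ and $\boldsymbol\pi(q)+\mathbf e_a$ together. By (4), running sums along this list give all block sizes, all rack capacities, and each level of $\sum_{p,q}\nu(p)\varphi(b(p,q))$. The other terms of $\boldsymbol\tau$ are computed directly. ∎

Consequently, computing the optimal failure aggregate of many blocks in time $(n+m)\log^{O(1)}(n+m)$, as [1] does for one block, would decide bipartite perfect matching in time $|E|\log^{O(1)}N$. The best bound we know for that problem on sparse graphs is $|E|^{1+o(1)}$ [16].

## 5. Future Work

We have shown that pure dynamic programs for multi-block placement need an exponent linear in the skew, and that trees of height two already encode assignment and flow problems. Three questions remain. The constant in the exponent lies between the small $c$ of Theorem 1 and $3$. Theorem 3 leaves open racks of two or three servers. Finally, the blocks in Theorem 1 have size $\Theta(m)$, and we do not know whether pure dynamic programs become fixed-parameter tractable when the parameter is $\rho$ rather than $\delta$.

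## Appendix A. Proof of Lemma 5

Call a coin *split* if exactly one of its two racks lies in $S$. Put $p_h=|S\cap X_h|/\mu$. A coin of the edge $a=(i,j)$ is split with probability

$$\theta_a=p_i(1-p_j)+p_j(1-p_i).$$

*Many disjoint edges have large $\theta_a$.* Form a random vertex set $W$ by including each $h$ independently with probability $p_h$. Its expected size lies in $[d/6,5d/6]$, and the variance of its size is at most $d/4$. The expected number of edges leaving $W$ is $\sum_a\theta_a$. By expansion, for $d\ge9$,

$$\sum_{a\in E}\theta_a\ge\frac\eta d\,\mathbb E\big[|W|(d-|W|)\big]\ge\frac\eta d\Big(\frac{5d^2}{36}-\frac d4\Big)\ge\frac{\eta d}9 .$$

Put $\varepsilon=\eta/27$. The edges with $\theta_a<\varepsilon$ contribute at most $\eta d/18$ to this sum, so at least $\eta d/18$ edges have $\theta_a\ge\varepsilon$. Each edge meets four others. These edges therefore contain a matching $E'$ of size at least $\eta d/90$.

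*Each edge of $E'$ imposes an unlikely equation.* Condition on all the bijections and on all coins of edges outside $E'$. Let $k_a$ be the number of split coins of $a=(i,j)\in E'$.

Add the equations (2) for $i$ and $j$. The term $\alpha_a(t_a)$ cancels, and the terms belonging to other edges are fixed. An unsplit coin of $a$ contributes a fixed amount, and a split coin contributes a fair random bit. So a sum of $k_a$ independent fair bits must take a prescribed value. This has probability at most $(k_a+1)^{-1/2}$.

Different edges of $E'$ use different coins. The variables $k_a$ are also independent, since they depend on the bijections at disjoint pairs of vertices. Hence (2) holds with probability at most

$$\prod_{a\in E'}\mathbb E\big[(k_a+1)^{-1/2}\big].\tag{5}$$

*Each factor is small.* For the $s$-th coin of $a=(i,j)$, let $\xi_s=\pm1$ record whether its rack in $X_i$ lies in $S$. Define $\xi'_s$ likewise for $X_j$. Then

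$$k_a=\sum_{s=1}^M\frac{1-\xi_s\xi'_s}{2},\qquad\mathbb E\,k_a=M\theta_a\ge\varepsilon M .$$

The two sequences are independent, and each is a sample without replacement from $\mu$ signs. For $s\ne s'$,

$$\mathbb E[\xi_s\xi_{s'}]=(\mathbb E\,\xi_s)^2-\frac{1-(\mathbb E\,\xi_s)^2}{\mu-1},$$

and similarly for $\xi'$. Two distinct summands of $k_a$ thus have covariance at most $1/(2(\mu-1))\le1/(4M)$. It follows that $\operatorname{Var}k_a\le M/2$.

By Chebyshev's inequality, $k_a<\varepsilon M/2$ with probability at most $2/(\varepsilon^2M)$. Therefore

$$\mathbb E\big[(k_a+1)^{-1/2}\big]\le\sqrt{\frac2{\varepsilon M}}+\frac2{\varepsilon^2M}\le M^{-1/4}$$

once $M\ge(4/\varepsilon^2)^4$. The product (5) is then at most $M^{-\eta d/360}$. ∎
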